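# Exact Transference for the Skorokhod Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** The transference theorem of Deshmukh, Majumdar and Prabhu says that a trace at Skorokhod distance less than $\delta$ from a model of a TLTL formula satisfies a $\delta$-relaxation of that formula. We strengthen this implication to an equality. For right-continuous traces with left limits and no final jump, the Skorokhod distance from a trace to an arbitrary set of traces equals the relaxation needed to transfer all TLTL properties of the set. For general traces with one-sided limits, the same holds for a weaker distance.

We then construct single specifications whose relaxations give the exact distance to the models of a given formula, over a bounded horizon and under finite variability. For MITL on propositional traces of the first kind, the specification is a TLTL formula. For STL it is a finite automaton with timing guards. Both results assume closed, non-singular intervals, and both extend to all of TLTL after an arbitrarily small relaxation of the timing constraints. We show that this small relaxation cannot be avoided, and that TLTL formulae with semialgebraic predicates cannot replace the automaton.

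## 1 Introduction

A distance between two systems is useful in conformance testing when it tells us which requirements carry over from one system to the other. Deshmukh, Majumdar and Prabhu [6] proposed the Skorokhod metric for this purpose. It compares two traces after an order-preserving distortion of time, and charges both for the distortion and for the remaining difference in values. Their main result concerns TLTL, a linear time logic with freeze quantifiers and general predicates on times and values:

$$\pi\models\phi\ \text{ and }\ D_S(\pi,\pi')<\delta\quad\Longrightarrow\quad \pi'\models \mathrm{rx}^\delta(\phi). \tag{1}$$

Here $\mathrm{rx}^\delta$ weakens each numerical atom of $\phi$ separately.

Implication (1) could lose information in two places:

- *The hypothesis.* A smaller distance might already guarantee the conclusion.
- *The conclusion.* The relaxed formula might accept traces that are far from every model of $\phi$.

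We show that both losses occur, and how to remove them.

**A Converse.** We prove (1) for an *alignment distance* $D_A\le D_S$, which can be zero when $D_S$ is infinite. On traces with one-sided limits, $D_A$ is the smallest distance for which (1) holds. More generally, for any set $S$ of such traces and any such trace $\pi'$,

$$D_A(\pi',S)=\sup_{\phi\,:\,S\models\phi}\ \inf\{\delta>0:\pi'\models\mathrm{rx}^\delta(\phi)\}$$

(Theorem 1). The two distances agree on *standard* traces: those that are right-continuous, have left limits and do not jump at the final instant. These include all continuous traces. We thus obtain a logical characterisation of Skorokhod conformance, with no finiteness or compactness assumption on the set of behaviours. If all traces end at the same time, STL alone determines the distance within a factor of 2, and this factor is sharp.

**Exact Relaxations.** Call a specification *exact* if the infimum of the $\delta$ for which a trace satisfies its $\delta$-relaxation equals the distance from the trace to its models. We prove three results.

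- Every TLTL formula has an equivalent form that is exact up to any prescribed additive error, on a given totally bounded class of standard traces (Theorem 2).
- On standard propositional traces over $[0,T]$, every MITL formula is equivalent to an exact TLTL formula (Theorem 3).
- On finitely variable real-valued traces over $[0,T]$, every STL formula is equivalent to an exact *pattern*, a finite automaton with timing guards (Theorem 4).

MITL and STL have closed, non-singular intervals here. The last two results impose no bound on the number of changes in a trace. They extend to arbitrary TLTL formulae if the timing constraints may first be relaxed by an arbitrarily small $\epsilon$.

**Limits.** The $\epsilon$ cannot be removed for formulae with punctual constraints. For real-valued traces, TLTL with semialgebraic predicates cannot in general describe the neighbourhoods of a formula, even approximately (Theorem 5).

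**Related Work.** Besides [6], the closest work is that of Gazda and Mousavi [9]. They characterise *hybrid conformance* by relaxations of MTL, sharpening the preservation theorem of [1]. Hybrid conformance allows nearby events to change order, which the Skorokhod metric forbids. We know of no earlier converse for the Skorokhod metric.

Fainekos and Pappas [8] distinguished the distance to a specification from its syntactically computed lower estimate, for pointwise perturbations. Rino, Foughali and Asarin [15] compute a different distance-based robustness for a fragment of STL. Theorems 3 and 4 close the gap between distance and estimate for the Skorokhod metric, by rewriting the specification.

Several of our tools are borrowed. Alignments adapt the monotone matchings behind the Fréchet distance [2], which was linked to the Skorokhod metric in [11]. Describing behaviour up to stuttering by nested untils goes back to [5], and simulating "next" by "until" appears in [14]. That a non-singular interval needs only boundedly many witnesses per time unit is the central idea of [3, 12]. We also use canonical difference bounds [7], regular extensions of temporal logic [17], and a positive form of Kamp's theorem [10].

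All proofs are in the Appendix.

## 2 Preliminaries

**Traces.** Fix a finite set $P$ of propositions and a norm on $\mathbb R^n$, and let $\mathcal O=2^P\times\mathbb R^n$. The distance $d$ between $(\sigma,z)$ and $(\sigma',z')$ is $\|z-z'\|$ if $\sigma=\sigma'$, and $\infty$ otherwise. A *trace* is a map $\pi:I\to\mathcal O$, where $I\subseteq\mathbb R_+$ is a compact interval of positive length. Propositional traces have $n=0$, and real-valued traces have $P=\emptyset$.

We write $\hat\pi(t)=(t,\pi(t))$, and extend $d$ to $\mathbb R\times\mathcal O$ by taking the maximum with the time difference.

A trace is *regulated* if it has one-sided limits everywhere. For each $\eta>0$, its domain then splits into finitely many intervals, possibly points, on each of which $\hat\pi$ has diameter at most $\eta$. A regulated trace is *standard* if it is right-continuous and is continuous at $\max I$. In that case the intervals can be taken of positive length and of the form $[a,b)$, except that the last is closed.

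**Retimings and Alignments.** A *retiming* is an increasing bijection between two time domains. An *alignment* of linear orders $I,I'$ is a relation $R\subseteq I\times I'$ that projects onto both $I$ and $I'$ and has no crossing. A crossing consists of $(s,s'),(t,t')\in R$ with $s<t$ and $s'>t'$. The graph of a retiming is an alignment. Every alignment relates the two least elements, when these exist.

**Definition 1 (Distances).** The *cost* of an alignment $R$ of the domains of $\pi$ and $\pi'$ is $\sup_{(t,t')\in R}d(\hat\pi(t),\hat\pi'(t'))$. The *Skorokhod distance* $D_S(\pi,\pi')$ is the infimum of the costs of retimings. The *alignment distance* $D_A(\pi,\pi')$ is the infimum of the costs of all alignments. The distance to a set is the infimum over its members. ∎

Clearly $D_A\le D_S$. If $p$ holds on $[1,2]$ in one trace over $[0,2]$ and on $(1,2]$ in another, then $D_A=0$ and $D_S=\infty$.

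**Proposition 1.** *On standard traces, $D_A=D_S$.*

## 3 Transference and Its Converse

### 3.1 The Logic TLTL

We use the logic of [6] in negation-normal form.

**Definition 2 (TLTL).** Formulae are given by

$$\phi::=\mathsf{true}\mid\mathsf{false}\mid p\mid\neg p\mid f(\bar x)\sim0\mid g(z)\sim0\mid\phi\wedge\phi\mid\phi\vee\phi\mid\phi\,\mathcal U\,\phi\mid\phi\,\mathcal W\,\phi\mid x.\phi,$$

where $f,g$ are real-valued functions and ${\sim}\in\{<,\le,\ge,>\}$. A formula is evaluated at a time $s$, in an environment that assigns times to the freeze variables.

- A *timing atom* $f(\bar x)\sim0$ reads the environment. A *signal atom* $g(z)\sim0$ reads the current value.
- $x.\phi$ assigns $s$ to $x$ and evaluates $\phi$.
- $\phi_1\,\mathcal U\,\phi_2$ holds if $\phi_2$ holds at some $t\ge s$ and $\phi_1\vee\phi_2$ holds on $[s,t)$.
- $\phi_1\,\mathcal W\,\phi_2$ holds if $\phi_1\,\mathcal U\,\phi_2$ does, or if $\phi_1$ holds at all $t\ge s$.

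A trace satisfies a closed formula if the formula holds at its first instant. We write $S\models\phi$ if every trace in $S$ satisfies $\phi$. ∎

As usual, $\Diamond\phi=\mathsf{true}\,\mathcal U\,\phi$ and $\Box\phi=\phi\,\mathcal W\,\mathsf{false}$. For an interval $H$, put

$$\phi_1\,\mathcal U_H\,\phi_2=x.\big(\phi_1\,\mathcal U\,y.(y-x\in H\wedge\phi_2)\big),$$

and define $\Diamond_H$ and $\Box_H$ accordingly.

*STL* formulae are built from propositions and signal atoms using Boolean connectives, $\mathcal U$, $\mathcal W$ and $\mathcal U_H$, where $H=[a,b]$ with $0\le a<b$, or $H=[a,\infty)$. *MITL* is STL without signal atoms, and *MTL* also allows $a=b$. We read these as TLTL formulae by pushing negations inwards as in [6]. This preserves their meaning when the atoms change truth value finitely often.

**Definition 3 (Relaxation).** Let

$$K_f(\delta)=\sup_{\|\bar t-\bar t'\|_\infty\le\delta}|f(\bar t)-f(\bar t')|,\qquad K_g(\delta)=\sup_{\|z-z'\|\le\delta}|g(z)-g(z')|.$$

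The suprema may be restricted to any fixed ranges containing the times and values of the traces being compared. The formula $\mathrm{rx}^\delta(\phi)$ replaces each numerical atom $h\sim0$ by $h+K_h(\delta)\sim0$ if $\sim$ is $>$ or $\ge$, and by $h-K_h(\delta)\sim0$ otherwise. An atom with $K_h(\delta)=\infty$ becomes true. For closed $\phi$, put

$$\Lambda_\phi(\pi')=\inf\{\delta>0:\pi'\models\mathrm{rx}^\delta(\phi)\}.\qquad∎$$

For the maximum norm, $\mathrm{rx}^\delta$ is the relaxation of [6]. For the Euclidean norm it is at least as tight. The formula $\mathrm{rx}^\delta(\phi)$ becomes weaker as $\delta$ grows.

### 3.2 The Distance Determined by the Logic

**Theorem 1 (Exact Transference).**

*(a) Let $\pi,\pi'$ be arbitrary traces and $\phi$ a closed formula. If $\pi\models\phi$ and $D_A(\pi,\pi')<\delta$, then $\pi'\models\mathrm{rx}^\delta(\phi)$.*

*(b) For every set $S$ of regulated traces and every regulated trace $\pi'$,*

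$$D_A(\pi',S)=\sup\{\Lambda_\phi(\pi'):\phi\text{ closed},\ S\models\phi\}. \tag{2}$$

*It suffices to use formulae with one freeze variable whose numerical atoms have the forms $|x-c|>\rho$ and $\|z-c\|>\rho$.*

Part (a) contains both transference theorems of [6]. Together with Proposition 1, part (b) characterises Skorokhod conformance between nondeterministic systems. One may take $S$ and $S'$ below to be their sets of outputs on a common input.

**Corollary 1 (Systems).** *For sets $S,S'$ of standard traces and $\delta\ge0$, the following are equivalent.*

1. *$D_S(\pi',S)\le\delta$ for every $\pi'\in S'$.*
2. *For every closed $\phi$ and every $\delta'>\delta$, if $S\models\phi$ then $S'\models\mathrm{rx}^{\delta'}(\phi)$.*

**Corollary 2 (STL).** *Suppose that all traces in Theorem 1(b) end at the same time. Then the supremum in (2), restricted to STL formulae, is at least $\frac12D_A(\pi',S)$. The constant $\frac12$ cannot be increased.*

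## 4 Exact Relaxation of a Given Formula

Equation (2) uses all the properties of $S$. A formula that defines $S$ can give a much smaller value.

*Example 1.* Let $\phi=\Diamond_{[0,1]}\cdots\Diamond_{[0,1]}\,p$, with $m$ diamonds. Let $p$ switch on in $\pi'$ at time $m+\Delta<T$. The distance from $\pi'$ to the models of $\phi$ over $[0,T]$ is $\Delta$. Each diamond is widened by $2\delta$, so $\Lambda_\phi(\pi')=\Delta/(2m)$. The equivalent formula $\Diamond x.(p\wedge x\le m)$ gives the correct value $\Delta$. ∎

We now look for such equivalent forms in general.

### 4.1 Totally Bounded Classes of Traces

**Theorem 2 (Nearly Exact Form).** *Let $\phi$ be closed, let $\mathcal T$ be any class of regulated traces, and let $S$ be the set of models of $\phi$ in $\mathcal T$. Let $\mathcal K$ be a set of regulated traces that is totally bounded for $D_S$, and let $\epsilon>0$. There is a closed formula $\phi^*$ with the same models in $\mathcal T$ such that, for all $\pi'\in\mathcal K$,*

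$$\Lambda_\phi(\pi')\le\Lambda_{\phi^*}(\pi')\le D_A(\pi',S)\le\Lambda_{\phi^*}(\pi')+\epsilon .$$

For example, $\mathcal K$ may consist of all signals over $[0,T]$ with given bounds on their values and Lipschitz constants.

### 4.2 Propositional Traces

From now on, fix a horizon $T>0$. Let $\phi^\epsilon$ be obtained from $\phi$ by relaxing only its timing atoms, using $K_f(\epsilon)$ computed over $[0,T]$. When $f$ is continuous, this constant tends to $0$ with $\epsilon$.

**Theorem 3 (Exact Form for Propositional Traces).** *Consider standard propositional traces over $[0,T]$, and write $M_s(\psi)$ for those that satisfy $\psi$.*

*(a) For every MITL formula $\phi$ there is a closed TLTL formula $\phi^*$ with $M_s(\phi^*)=M_s(\phi)$ such that, for every such trace $\pi'$,*

$$\Lambda_{\phi^*}(\pi')=D_S\big(\pi',M_s(\phi^*)\big). \tag{3}$$

*(b) For every closed TLTL formula $\phi$ and every $\epsilon>0$, there is a closed $\phi^*$ satisfying (3) with $M_s(\phi)\subseteq M_s(\phi^*)\subseteq M_s(\phi^\epsilon)$.*

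*In both cases, the timing atoms of $\phi^*$ have the forms $x-y\sim c$ and $x\sim c$.*

### 4.3 $\mathbb R^n$-valued Signals

A *subdivision* $s_0<\dots<s_m$ of $[s_0,s_m]$ has the *pieces* $\{s_0\},(s_0,s_1),\{s_1\},\dots,\{s_m\}$. Let $\mathcal C$ be a finite family of nonempty subsets of $\mathcal O$.

A *reading* of a trace is a subdivision of its domain, together with a letter of $\mathcal C\times\{\circ,\bullet,\star\}$ for each piece. Open pieces have tag $\circ$, points have tag $\bullet$ or $\star$, and the two endpoints have tag $\star$. The letters, in order, form the *word* of the reading. The starred times are its *marks*. We write $C(t)$ for the set assigned to the piece containing $t$.

**Definition 4 (Patterns).** A *pattern* $Q$ consists of a family $\mathcal C$ and finitely many pairs $(L,G)$. In each pair, $L$ is a regular language, and the *guard* $G$ is a nonempty set of tuples $0=t_0<\dots<t_k=T$ of a fixed length.

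A trace $\pi$ satisfies $Q$ if, for some reading and some pair $(L,G)$, the word is in $L$, the tuple of marks is in $G$, and $\pi(t)\in C(t)$ for all $t$. We write $M(Q)$ for the set of these traces.

The relaxation $Q^\delta$ is defined in the same way, with $G$ and $C(t)$ replaced by their open $\delta$-neighbourhoods. Tuples of times carry the maximum norm. ∎

As with $\mathrm{rx}^\delta$, only the predicates are enlarged. The automata do not change.

A *zone* is a set defined by a conjunction of constraints $t_i-t_j\sim c$ and $t_i\sim c$. Relaxing a zone guard amounts to moving its tightest constraints of these two kinds by $2\delta$ and $\delta$ respectively (Lemma 5).

The *cells* of $\phi$ are the classes of points of $\mathcal O$ that agree on all propositions and on all signal atoms of $\phi$. A trace is *finitely variable* if its domain splits into finitely many intervals, each mapped into one cell. This is the standing assumption of [6]. Let $M(\phi)$ be the set of finitely variable models of $\phi$ over $[0,T]$.

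**Theorem 4 (Exact Form for Signals).**

*(a) For every STL formula $\phi$ there is a pattern $Q$ with $M(Q)=M(\phi)$.*

*(b) For every closed TLTL formula $\phi$ and every $\epsilon>0$, there is a pattern $Q$ with $M(\phi)\subseteq M(Q)\subseteq M(\phi^\epsilon)$.*

*In both cases, $\mathcal C$ is the set of cells of $\phi$ and the guards are zones. For every trace $\pi'$ and every $\delta>0$,*

$$D_S(\pi',M(Q))<\delta\ \Longrightarrow\ \pi'\models Q^\delta\ \Longrightarrow\ D_S(\pi',M(Q))\le\delta. \tag{4}$$

So for STL, $Q^\delta$ is the strongest possible conclusion of a transference theorem for $D_S$, apart from traces at distance exactly $\delta$. For affine predicates one can also insist on continuous models.

**Proposition 2 (Continuous Models).** *Suppose that $P=\emptyset$ and that the signal functions are affine, and take their sign classes as the cells. Then the pattern of Theorem 4 can be modified, without changing its continuous models, so that (4) holds for continuous $\pi'$ with $M(Q)$ replaced by its continuous members.*

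### 4.4 Limits of Exact Relaxation

**Theorem 5 (Limits).**

*(a) There is an untimed formula $\phi$, with threshold atoms on one real signal, that has the following property over every $[0,T]$. No closed TLTL formula with semialgebraic functions is both true on all polygonal traces that are uniform limits of polygonal models of $\phi$, and false on all polygonal traces at Skorokhod distance at least $1$ from $M(\phi)$.*

*(b) For $T=3$ there is an MTL formula $\phi$ with the following property. Every pattern or relaxed pattern that accepts all of $M_s(\phi)$ accepts a standard trace over $[0,3]$ at infinite Skorokhod distance from $M(\phi)$. So does $\mathrm{rx}^\delta(\psi)$, for every $\delta>0$ and every closed TLTL formula $\psi$ with $M_s(\phi)\models\psi$.*

For semialgebraic predicates, part (a) shows that total boundedness cannot be dropped from Theorem 2, and that formulae cannot replace the patterns of Theorem 4. Part (b) shows that $\epsilon$ cannot be dropped from Theorems 3(b) and 4(b).

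## 5 Conclusion

On standard traces, the Skorokhod metric is exactly the distance measured by relaxing TLTL formulae. Over a bounded horizon and under finite variability, the loss caused by relaxing atoms one at a time can be removed from MITL and STL specifications by rewriting them first. The rewritten specifications depend on the horizon and may be large. We leave open their optimal size and the case of an unbounded horizon.

## Appendix

### A. Alignments and the Converse

**Proof of Proposition 1.** Let $R$ align the domains of two standard traces, and let $\eta>0$. Split the domains into intervals $X_1<\dots<X_p$ and $Y_1<\dots<Y_q$ as in Section 2.

The pairs $(i,j)$ for which $R$ meets $X_i\times Y_j$ have no crossing. They can therefore be listed as $(i_1,j_1),\dots,(i_m,j_m)$ with both coordinates nondecreasing, and every index occurs. Cut each $X_i$ and $Y_j$ into as many intervals of the same form as its index has occurrences. This gives $X'_1<\dots<X'_m$ and $Y'_1<\dots<Y'_m$ with $X'_l\subseteq X_{i_l}$ and $Y'_l\subseteq Y_{j_l}$.

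Mapping each $X'_l$ affinely onto $Y'_l$ gives a retiming, whose cost exceeds that of $R$ by at most $2\eta$. ∎

Definition 2 makes sense over any linear order on which the atoms are interpreted. Given an alignment $R$, call two configurations $(s,\mathcal E)$ and $(s',\mathcal E')$ *aligned* if $R$ contains $(s,s')$ and every pair $(\mathcal E(x),\mathcal E'(x))$.

**Lemma 1.** *Let $\phi'$ be obtained from $\phi$ by replacing atoms. Suppose that whenever an atom holds in a configuration, its replacement holds in every aligned configuration. Then the same is true of $\phi$ and $\phi'$.*

*Proof.* We use induction on $\phi$. The cases $\wedge$, $\vee$ and $x.\psi$ are immediate.

Let $t\ge s$ witness $\phi_1\,\mathcal U\,\phi_2$ at $s$. Choose $t'\ge s'$ aligned with $t$: if $t=s$, take $s'$, and otherwise any partner of $t$ will do. Then $\phi_2'$ holds at $t'$. Since $R$ has no crossing, each $u'\in[s',t')$ has a partner $u\in[s,t]$. The formula $\phi_1\vee\phi_2$ holds on all of $[s,t]$, so $\phi_1'\vee\phi_2'$ holds at $u'$.

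For the additional clause of $\mathcal W$, note that every $u'\ge s'$ has a partner $u\ge s$. ∎

**Escape Formulae.** Let $c_i=(\tau_i,\sigma_i,z_i)\in\mathbb R\times\mathcal O$ for $1\le i\le k$, and let $0<\rho\le\infty$. Put

$$o_i=\neg\sigma_i\ \vee\ x.(|x-\tau_i|>\rho)\ \vee\ (\|z-z_i\|>\rho).$$

Here $\neg\sigma_i$ is the disjunction of literals saying that the current set of propositions is not $\sigma_i$. The last two disjuncts are omitted when $\rho=\infty$. Define

$$\Psi_k=\Diamond o_k,\qquad \Psi_i=o_i\vee\big(\Psi_{i+1}\,\mathcal W\,(o_i\wedge\Psi_{i+1})\big)\quad(i<k).$$

For $i<k$, the formula $\Psi_i$ fails at $s$ exactly when the following holds.

(∗) The formula $o_i$ fails at $s$, and $\Psi_{i+1}$ fails at some time $\ge s$. Moreover, whenever $o_i$ holds at $t\ge s$, the formula $\Psi_{i+1}$ fails somewhere in $[s,t]$.

The same description applies to the relaxed formulae.

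**Lemma 2.**

*(a) Suppose that a regulated trace $\pi$ violates $\Psi_1$, and let $0<\gamma<\infty$. Then its domain has an alignment with $\{1,\dots,k\}$ in which every pair $(t,i)$ has matching propositions and satisfies $d(\hat\pi(t),c_i)\le\rho+\gamma$.*

*(b) Suppose that the domain of $\pi'$ splits into nonempty intervals $Y_1<\dots<Y_k$ with $d(\hat\pi'(t),c_i)\le\eta<\infty$ on $Y_i$. Then $\Lambda_{\Psi_1}(\pi')\ge\rho-\eta$.*

*Proof.* (a) Let $e$ be the final time. We show by downward induction on $i$ that if $\Psi_i$ fails at $s$, then $[s,e]$ has such an alignment with $\{i,\dots,k\}$. For $i=k$, take $[s,e]\times\{k\}$.

For $i<k$, let $F$ be the nonempty set of times $\ge s$ at which $\Psi_{i+1}$ fails, and let $u=\inf F$. For $v\in F$, let $R_v$ be the alignment given by induction. By (∗), $o_i$ fails at $s$ and on $[s,u)$. It also fails at $u$ if $u\notin F$.

If $u\in F$, take $\big((\{s\}\cup[s,u))\times\{i\}\big)\cup R_u$.

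Otherwise $F$ accumulates at $u$ from the right. Since $\pi$ has a right limit at $u$, there is $v\in F$ such that $\hat\pi$ has diameter at most $\gamma$ on $(u,v]$. As $o_{i+1}$ fails at $v$, we may take

$$\big([s,u]\times\{i\}\big)\ \cup\ \big((u,v)\times\{i+1\}\big)\ \cup\ R_v .$$

(b) The numerical atoms of $o_i$ have $K(\delta)\le\delta$. So for finite $\delta\le\rho-\eta$, the formula $\mathrm{rx}^\delta(o_i)$ fails on $Y_i$. We claim that $\mathrm{rx}^\delta(\Psi_i)$ also fails on $Y_i$. This is clear for $i=k$. For $i<k$ it follows by induction from (∗), because an interval that starts in $Y_i$ and ends beyond $Y_i$ meets $Y_{i+1}$. ∎

**Lemma 3.** *Let $S$ be a set of regulated traces, let $\pi'$ be regulated, and let $\eta>0$. There is a formula $\Psi$ of the form described in Theorem 1(b) such that $S\models\Psi$ and*

$$\Lambda_\Psi(\pi'')\ge D_A(\pi',S)-4\eta\qquad\text{whenever }D_S(\pi',\pi'')<\eta.$$

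*Proof.* First, any two nonempty bounded intervals $X,Y$ can be aligned. Pick $a\in X$ and $b\in Y$. By symmetry it suffices to align $X_{\le a}$ with $Y_{\le b}$. If one of these, say the first, has a least element $m$, use $(\{m\}\times Y_{\le b})\cup(X_{\le a}\times\{b\})$. If neither does, use an increasing affine bijection.

Let $\Delta=D_A(\pi',S)$. If $\Delta\le4\eta$, take $\Psi=\mathsf{true}$. Otherwise split the domain of $\pi'$ into nonempty intervals $Y_1<\dots<Y_k$ on which $\hat\pi'$ has diameter at most $\eta$. Choose $c_i\in\hat\pi'(Y_i)$, put $\rho=\Delta-2\eta$, and let $\Psi=\Psi_1$.

Suppose that some $\pi\in S$ violates $\Psi$. Apply Lemma 2(a) with $\gamma=\eta/2$. The times aligned with $i$ form a nonempty interval $X_i$, and $X_i\le X_j$ pointwise for $i<j$. Align each $X_i$ with $Y_i$. The union aligns the domains of $\pi$ and $\pi'$.

If $\Delta<\infty$, its cost is at most $\rho+\gamma+\eta<\Delta$. If $\Delta=\infty$, its cost is finite, because the propositions match and regulated traces have bounded real parts. Both cases contradict the definition of $\Delta$. Hence $S\models\Psi$.

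Finally, a retiming of cost less than $\eta$ carries each $Y_i$ to an interval on which $\hat\pi''$ is within $2\eta$ of $c_i$. Lemma 2(b) gives $\Lambda_\Psi(\pi'')\ge\rho-2\eta=\Delta-4\eta$. ∎

**Proof of Theorem 1.** Take an alignment of cost less than $\delta$. Aligned configurations have the same propositions, and their values and frozen times differ by less than $\delta$. By the definition of $K$, each atom implies its relaxation in the sense of Lemma 1. Apply that lemma at the initial times, with all variables initially assigned those times. This proves (a), and with it the inequality $\ge$ in (2).

For the reverse inequality, apply Lemma 3 with $\pi''=\pi'$ and let $\eta\to0$. ∎

**Proof of Corollary 1.** Condition 2 says that $\Lambda_\phi(\pi')\le\delta$ whenever $S\models\phi$ and $\pi'\in S'$. Apply (2) and Proposition 1. ∎

**Proof of Corollary 2.** Let $e$ be the common final time. For finite $\rho$, replace the timing disjunct of $o_i$ by

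$$\Diamond_{[e-\tau_i+\rho,\infty)}\mathsf{true}\ \vee\ \Box_{[e-\tau_i-\rho,\infty)}\mathsf{false},$$

omitting the second part if $e-\tau_i-\rho\le0$. At time $t$, this says that $t\le\tau_i-\rho$ or $t>\tau_i+\rho$. Lemma 2(a) therefore still holds. Relaxation moves these two bounds by at most $2\delta$, so Lemma 2(b) holds with $(\rho-\eta)/2$ in place of $\rho-\eta$. The proof of Lemma 3 now gives the lower bound.

For sharpness, let $p$ switch on at time $1$ in $\pi$ and at time $2$ in $\pi'$, both over $[0,3]$. Their distance is $1$. The retiming $r$ that is affine on $[0,1]$ and on $[1,3]$, with $r(1)=2$, satisfies $0\le r(t)-t\le1$. It therefore changes time differences by at most $1$. All timing atoms of STL have the form $y-x\sim c$, for which $K(1/2)=1$. By Lemma 1, $\Lambda_\phi(\pi')\le1/2$ for every STL formula $\phi$ true in $\pi$. ∎

**Proof of Theorem 2.** Let $\eta=\epsilon/5$. Cover $\mathcal K$ by open $D_S$-balls of radius $\eta$ with centres $\pi_1,\dots,\pi_N\in\mathcal K$. Let $\Psi^j$ be given by Lemma 3 for $\pi_j$, and put $\phi^*=\phi\wedge\bigwedge_j\Psi^j$.

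Since $S\models\Psi^j$, the models in $\mathcal T$ are unchanged. The first inequality is clear, and the second follows from Theorem 1. For the third, choose $j$ with $D_S(\pi_j,\pi')<\eta$. An alignment composed with a retiming is an alignment, so

$$D_A(\pi',S)\le D_A(\pi_j,S)+\eta\le\Lambda_{\Psi^j}(\pi')+5\eta\le\Lambda_{\phi^*}(\pi')+\epsilon.\qquad∎$$

### B. Construction of the Exact Forms

We use two known results on finite words.

- **(F1)** [13, 16] A language is definable in first-order logic with order if and only if it is recognised by a finite aperiodic monoid. In particular, such languages are regular.
- **(F2)** [10, Theorem 20] On words whose letters are sets of predicates, every negation-free first-order sentence over these predicates and $<,\le$ is equivalent to a negation-free LTL formula built with $\wedge$, $\vee$, next, until and release.

**Lemma 4.** *Every pattern satisfies (4).*

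*Proof.* A retiming of cost less than $\delta$ carries a reading that witnesses $\pi\models Q$ to one that witnesses $\pi'\models Q^\delta$.

Conversely, take a reading that witnesses $\pi'\models Q^\delta$, with marks $t'_0<\dots<t'_k$. Choose $\bar t\in G$ with $\|\bar t-\bar t'\|_\infty<\delta$. Let $r$ be the retiming that sends $t_i$ to $t'_i$ and is affine in between. Then $|r(t)-t|<\delta$ throughout. For each $t$, choose $\pi(t)\in C(r(t))$ within $\delta$ of $\pi'(r(t))$. Pulling the reading back along $r$ shows that $\pi\models Q$, and $D_S(\pi,\pi')\le\delta$. ∎

**Lemma 5.** *Let $Z$ be a nonempty bounded zone. Put $c_{ij}=\sup_Z(t_i-t_j)$, $l_i=\inf_Zt_i$ and $u_i=\sup_Zt_i$. A tuple $\bar t'$ is at distance at most $\delta$ from $Z$ if and only if*

$$t'_i-t'_j\le c_{ij}+2\delta\quad\text{and}\quad l_i-\delta\le t'_i\le u_i+\delta\qquad\text{for all }i,j. \tag{5}$$

*Proof.* Necessity is clear. For $\delta=0$, conditions (5) imply the non-strict versions of the constraints of $Z$. Since $Z$ is nonempty, they define its closure.

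Now suppose that $\bar t'$ satisfies (5), and put

$$t_i=\min\Big(u_i,\ \min_j\,(t'_j+\delta+c_{ij})\Big).$$

Taking $j=i$ gives $t_i\le t'_i+\delta$, and (5) gives $t_i\ge t'_i-\delta$. From $c_{ij}\le c_{ih}+c_{hj}$ and $u_i\le c_{ih}+u_h$ we obtain $t_i\le c_{ih}+t_h$. Finally, $t'_j+\delta+c_{ij}\ge l_j+c_{ij}\ge l_i$, so $l_i\le t_i\le u_i$. Thus $\bar t$ lies in the closure of $Z$. ∎

**Untimed Formulae.** Suppose that the atoms of an untimed formula are constant on each part of a finite partition of the domain into intervals. Relating each time to its part is an alignment. Apply Lemma 1 in both directions, one operator at a time. It follows that the formula, even if it contains negations, is constant on each part and can be evaluated on the finite sequence of parts. For the pieces of a reading, its truth is therefore first-order definable in the word whenever that of its atoms is.

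**Proof of Theorem 4.** By Lemma 4, it remains to construct the patterns.

*Part (b).* Fix a subdivision $\bar g$ of $[0,T]$ of mesh at most $\epsilon$. Call two tuples of times *similar* if corresponding entries lie in the same piece of $\bar g$. Obtain $\phi^\circ$ from $\phi$ by declaring a timing atom true at a tuple whenever it was true at some similar tuple. All atoms occur positively, so $\phi$ implies $\phi^\circ$, and $\phi^\circ$ implies $\phi^\epsilon$.

In $\phi^\circ$, only the piece containing a frozen time matters. Replace each $x.\psi$ by

$$\bigvee_X\big(\mathrm{now}\in X\ \wedge\ \psi[x:=X]\big),$$

where $X$ ranges over the pieces of $\bar g$. All timing atoms become truth values. What remains is an untimed formula over the cells and the atoms "$\mathrm{now}\in X$".

Take $G=\{\bar g\}$. In a reading with these marks, the new atoms are first-order definable by counting stars. So the untimed formula gives the required language $L$.

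*Part (a).* Let $a=\min H$. The formula $\phi_1\,\mathcal U_H\,\phi_2$ holds at $s$ exactly when, for some $t\in s+H$, we have $\phi_2$ at $t$, $\phi_1$ on $[s,s+a)$, and $\phi_1\vee\phi_2$ on $[s+a,t)$. It is therefore equivalent to

$$\begin{cases}\Diamond_H\phi_2\wedge(\phi_1\,\mathcal U\,\phi_2)&\text{if }a=0,\\ \Diamond_H\phi_2\wedge\Box_{[0,a)}\phi_1\wedge\Box_{[0,a]}(\phi_1\,\mathcal U\,\phi_2)&\text{if }a>0.\end{cases}$$

To recover $t$ from these formulae, take the earlier of a witness for the diamond and a witness for the until at $s+a$. We may thus assume that $\phi$ uses only Boolean connectives, untimed operators and *diamonds* $\theta=\Diamond_H\psi$, with $H$ of positive length.

Cover $[0,T]$ by finitely many closed subintervals $B_j$, each shorter than every such $H$. For a given trace and each diamond $\theta=\Diamond_H\psi$, put

$$X_{\theta,j}=\operatorname{conv}\{t\in B_j:\psi\text{ holds at }t\},\qquad Y_{\theta,j}=(X_{\theta,j}-H)\cap[0,T].$$

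For $u\le v$ in $B_j$ we have $(u-H)\cup(v-H)=[u,v]-H$. Hence $\theta$ holds exactly on $\bigcup_jY_{\theta,j}$.

A *certificate* is any family of possibly empty intervals $X_{\theta,j},Y_{\theta,j}\subseteq[0,T]$. Its marks are the endpoints of these intervals and of the $B_j$, listed in increasing order without repetition. Its *type* records the number of marks. For each interval, including each $B_j$, it also records whether the interval is empty, which marks are its endpoints, and which endpoints it contains. There are finitely many types.

Given a certificate, let $\psi^\flat$ be the untimed formula obtained from $\psi$ by replacing each outermost diamond $\theta$ by the atom "$\mathrm{now}\in\bigcup_jY_{\theta,j}$". We claim that a trace satisfies $\phi$ if and only if some certificate satisfies the following conditions, for all $\theta=\Diamond_H\psi$ and all $j$:

1. $Y_{\theta,j}=(X_{\theta,j}-H)\cap[0,T]$;
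2. $X_{\theta,j}=\operatorname{conv}\{t\in B_j:\psi^\flat\text{ holds at }t\}$;
3. $\phi^\flat$ holds at $0$.

Indeed, by induction on the nesting of diamonds, conditions 1 and 2 hold for exactly one certificate, namely the one defined from the trace above. For this certificate, each $\psi^\flat$ agrees with $\psi$.

Fix a type. Condition 1, the order of the marks, and the positions of the endpoints of the $B_j$ together form a Boolean combination of constraints $t_i-t_j\sim c$ and $t_i\sim c$. They therefore define a finite union of zones.

Consider a reading with the marks of the certificate, in which each piece is labelled by the cell containing its values. All sets in condition 2 are then unions of pieces. The convex hull of such a union consists of the pieces from its first to its last. So conditions 2 and 3 are a first-order property of the word, and define a language $L$.

Pair $L$ with each nonempty zone of the type, and collect these pairs over all types. The resulting pattern satisfies $M(Q)=M(\phi)$. ∎

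In both constructions the languages are first-order definable. Moreover, for correctly labelled readings, membership of the word in $L$ depends only on the trace and the marks. We use both facts in the proof of Theorem 3.

**Proof of Proposition 2.** The construction above works for any refinement of the cells. Sign classes of affine functions are convex and relatively open, and a class that meets the closure of another is contained in that closure. Restrict each $L$ to the words in which the cell of every point lies in the closure of the cells of the adjacent open pieces. This is a regular condition. It holds for correctly labelled readings of continuous traces, so the continuous models and the first implication of (4) are preserved.

Now let $\pi'$ be continuous, and take a reading that witnesses $\pi'\models Q^\delta$. Add sample times, at least one in each open piece, so that $\pi'$ varies by at most $\eta$ between consecutive sample or subdivision times. At each of these times $t$, choose a value in $C(t)$ within $\delta$ of $\pi'(t)$, and interpolate linearly.

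A segment from a point of a relatively open convex set to a point of its closure stays in the set, except possibly at its far end. So the interpolated trace lies in $C(t)$ at every time $t$. It is continuous and within $\delta+\eta$ of $\pi'$. Retime it as in Lemma 4, and let $\eta\to0$. ∎

**Proof of Theorem 3.** Take the pattern $Q$ from the corresponding part of Theorem 4. We construct $\phi^*$ so that it defines the standard members of $M(Q)$.

A standard propositional trace consists of finitely many maximal constant *blocks*, each of positive length and closed on the left. Their values form its *block word* over $2^P$.

*Step 1: moving the marks to block boundaries.* We show that, on standard traces, $Q$ is a finite disjunction of conditions of the following kind.

(†) The block word factors as $w_0\cdots w_k$ with nonempty $w_j\in L_j$, and the tuple of start times of $w_1,\dots,w_k$ lies in $Z$.

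Here each $L_j$ is first-order definable, and $Z\subseteq\{0<t_1<\dots<t_k<T\}$ is a nonempty zone.

Fix a pair $(L,G)$, and a morphism $\mu$ into a finite aperiodic monoid that recognises $L$. It suffices to consider readings whose subdivision consists of the marks and the block boundaries. Cut the block word before and after each block containing a mark. Record the following data, in order, for the nonempty factors.

- For a marked block: its value, the marks it contains, and whether the first of them is its left endpoint.
- For an unmarked factor: its image under the morphism $a\mapsto\mu\big((a,\bullet)(a,\circ)\big)$.

There are finitely many records, and the record determines whether the word of the reading belongs to $L$. Keep the records for which it does.

By (F1), the factors that fit a given entry of a record form a first-order definable language. The requirement that the marks lie in $G$ and are placed as recorded is a conjunction of difference constraints on the marks and the cut times. Fourier–Motzkin elimination of the marks leaves a zone $Z$. Discarding the records with empty $Z$ gives the disjunction of conditions (†).

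*Step 2: expressing (†).* Identify $a\in2^P$ with the conjunction of literals that describes it. Put

$$\mathsf N\chi=\bigvee_a\Big(a\wedge\big(a\,\mathcal U\,(\neg a\wedge\chi)\big)\Big),\qquad \mathsf{last}=\bigvee_a\Box a .$$

For any formula $\chi$, the formula $\mathsf N\chi$ holds exactly when there is a next block and $\chi$ holds at its left endpoint. Indeed, that endpoint either is the witness of the until or precedes it, and $a$ is false there. In particular, in a fixed environment, $\mathsf N\chi$ is constant on blocks.

On formulae that are constant on blocks, we therefore have all the LTL operators of the block word. Strong next is $\mathsf N\chi$, weak next is $\mathsf N\chi\vee\mathsf{last}$, until is $\mathcal U$, and "$\chi_1$ releases $\chi_2$" is $\chi_2\,\mathcal W\,(\chi_1\wedge\chi_2)$.

Let $L'$ be first-order definable, and let $h$ be a new predicate. Consider the sentence "some prefix belongs to $L'$ and ends at a position satisfying $h$". Use one predicate for each letter, and push negations inwards. A negated letter can be replaced by the disjunction of the other letters, and negated order relations can be written positively. The sentence is then free of negation.

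By (F2), we obtain a TLTL context $\langle L'\rangle h$ in which $h$ occurs only positively and all other atoms are propositional literals. Let $\chi$ be constant on blocks. Then $\langle L'\rangle\chi$ says that some factor starting at the current block belongs to $L'$ and ends in a block satisfying $\chi$.

Let $\zeta$ be the conjunction of the constraints that define $Z$ and the constraints (5) with $\delta=0$. It still defines $Z$. Condition (†) is expressed by

$$\langle L_0\rangle\,\mathsf N\,x_1.\langle L_1\rangle\,\mathsf N\,x_2.\cdots\mathsf N\,x_k.\langle L_k\rangle\big(\mathsf{last}\wedge\zeta(x_1,\dots,x_k)\big).$$

Let $\phi^*$ be the disjunction of these formulae.

*Step 3: exactness.* Theorem 1 gives the inequality $\le$ in (3).

Conversely, suppose that $\pi'\models\mathrm{rx}^\delta(\phi^*)$. Relaxation changes only the formulae $\zeta$. So for some disjunct, the block word of $\pi'$ has a factorisation with $w_j\in L_j$ whose cut times $\bar t'$ satisfy (5). By Lemma 5, for each $\eta>0$ there is $\bar t\in Z$ within $\delta+\eta$ of $\bar t'$.

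Let $r$ fix $0$ and $T$, send $\bar t$ to $\bar t'$, and be affine in between. The trace $\pi'\circ r$ is standard, satisfies (†), and is within $\delta+\eta$ of $\pi'$. Hence $D_S(\pi',M_s(\phi^*))\le\delta$. ∎

### C. Proof of Theorem 5

*Part (a).* We use the following result of [4]. No first-order sentence over the ordered real field, with real parameters and a unary predicate $U$, defines the parity of $|U|$ on all finite sets $U\subset\mathbb R$.

Consider the four cells

$$A:\ z\le1,\qquad B:\ 1<z<3,\qquad C:\ 3\le z\le4,\qquad D:\ z>4.$$

Define blocks, $\mathsf N$ and $\mathsf{last}$ as before, with these cells as letters. By the paragraph on untimed formulae, $\mathsf N$ acts on untimed formulae as the next operator of the block word, for every finitely variable trace.

Let $v=ABCDCBABCB$. Using nested $\mathsf N$, let $\beta$ say that the block word from the current block onwards begins with $vA$. Put

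$$\phi=\beta\wedge\Box\big(\beta\to\mathsf N^{10}(\mathsf{last}\vee\beta)\big).$$

Since $D$ occurs once in $v$, the formula $\phi$ says that the block word lies in $v^+A$.

Map $\mathbb R$ onto $(0,T)$ by an increasing semialgebraic bijection. For finite $U$, let $\pi_U$ be the polygonal trace with value $0$ at $0$, at $T$ and on the image of $U$, and with value $4$ midway between consecutive zeros. It has $m=|U|+1$ peaks.

If $m$ is even, raising the first, third, fifth and subsequent odd peaks by any positive amount gives a polygonal model of $\phi$. So $\pi_U$ is a uniform limit of such models.

Now suppose that some $\pi\in M(\phi)$ is at distance less than $1$ from $\pi_U$. Retime $\pi$ so that $|\pi-\pi_U|<1$ pointwise; this does not change its block word. All visits of $\pi$ to $C\cup D$ occur in the $m$ intervals on which $\pi_U>2$. Each of these intervals contains such a visit, at its peak, and contains no visit to $A$. Between any two of them, $\pi$ visits $A$.

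After deleting the letters $B$, the block word therefore has exactly $m$ maximal runs of letters from $\{C,D\}$. For a word in $v^+A$, this number is even. Hence $D_S(\pi_U,M(\phi))\ge1$ when $m$ is odd.

The graph of $\pi_U$ is first-order definable from $U$ over the real field, uniformly in $U$. So is satisfaction by $\pi_U$ of any fixed TLTL formula with semialgebraic functions. A formula as in the statement would thus define parity, which is impossible.

*Part (b).* Let

$$\phi=\Box_{[0,1]}\big(\neg q\wedge(p\leftrightarrow\Diamond_{[2,2]}q)\big)\ \wedge\ \Box_{[1,2]}(\neg p\wedge\neg q)\ \wedge\ \Box_{[2,3]}\neg p .$$

It says that $p$ holds on a subset of $(0,1)$, and that $q$ holds exactly on the translate of this set by $2$. Call the connected components of the two sets *pulses*. Retimings of finite cost preserve the numbers of pulses. So every trace at finite distance from $M(\phi)$ has equally many $p$-pulses and $q$-pulses.

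Suppose that a pattern, relaxed or not, accepts all of $M_s(\phi)$. Fix deterministic automata for its languages. Take a standard model with $m$ pulses of each kind, and an accepting reading of it.

In the interior of each gap between consecutive $p$-pulses, choose a time that lies in an open piece. Colour this time by three data:

- the index of the preceding mark;
- the letter of its piece;
- the state of the automaton after that letter.

The number of colours is bounded independently of $m$. For large $m$, two chosen times $t<t'$ therefore have the same colour. Delete $(t,t']$, and stretch what remains between the two surrounding marks affinely back to its original length.

The pieces containing $t$ and $t'$ merge into one piece with the same letter. The new word is accepted, and the marks have not moved. So the new trace is accepted. It is standard, and it has $m$ $q$-pulses but fewer than $m$ $p$-pulses. Its distance from $M(\phi)$ is infinite.

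Finally, let $M_s(\phi)\models\psi$ and $\delta>0$. Theorem 4(b) gives a pattern $Q$ with $M(\psi)\subseteq M(Q)\subseteq M(\psi^\delta)$. The trace just constructed for $Q$ satisfies $\psi^\delta$, and hence $\mathrm{rx}^\delta(\psi)$. ∎
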